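\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Ih}{\widehat{I}_m}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\Ave}{Ave}

\title{\bf A sequential estimator of linear order-statistic inequality indices: Unbiasedness under all populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimator of a linear order-statistic inequality index, such as the Gini coefficient, is exactly unbiased under gamma populations. This paper asks what it costs to remove the gamma assumption. No bounded sample size suffices. However, a sample of size $n$ that is occasionally extended yields an explicit, scale-invariant estimator that is exactly unbiased under every non-negative population with finite positive mean. For ordered weights it is also non-negative, although the reciprocal of the mean has no non-negative unbiased estimator. If the population variance is finite, the estimator uses $n+o(1)$ observations on average and has the same asymptotic variance as the usual one. Its distance from the usual estimator has the smallest possible order over moment classes. Finally, we determine all weights that admit a non-negative unbiased estimator. The extended Gini index $IG_m(j,k)$ admits one if and only if $k=m$.
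\end{abstract}

\section{Introduction}

The sample Gini coefficient is biased because its denominator is random \citep{Deltas}. Gamma populations are an exception \citep{Baydil}. \citet{VS} showed that this exception covers every index of the form
\begin{equation}\label{index}
I_m=I_m(F)=\frac1{m\mu}\sum_{k=1}^m a_k\,\E[X_{k:m}],\qquad \sum_{k=1}^m a_k=0,
\end{equation}
where $X_{1:m}\le\dots\le X_{m:m}$ are the order statistics of $m\ge2$ independent draws from a law $F$ with mean $\mu$. Their estimator is
\begin{equation}\label{usual}
\Ih=\frac1{m\overline X}\binom nm^{-1}\sum_{|D|=m}\ \sum_{k=1}^m a_kX_{k:D},
\end{equation}
with $\Ih=0$ if $\overline X=0$. Here $D\subset\{1,\dots,n\}$, and $X_{k:D}$ is the $k$th smallest observation with index in $D$. Later work treats general homogeneous kernels under gamma laws \citep{VSQa} and computes the bias that reappears under gamma mixtures \citep{VSQb,VQ}.

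These papers fix the estimator and study the population. We ask instead for which weights $I_m$ has a single estimator that is unbiased under \emph{all} populations, whether that estimator can be non-negative, and how many observations it needs.

The sample size will have to be random. Sequential sampling has been used for the Gini index to control the width of confidence intervals \citep[e.g.,][]{Shivam}, but the work closest to ours is in the Monte Carlo literature. Random truncation of a series is a general device for removing bias \citep{McLeish,RG}. \citet{BCG} and \citet{Moka} apply it to the geometric series for $1/\mu$. This requires a known upper bound on $\mu$, and the result is non-negative when the observations themselves have a known bound. \citet{DJKW} study unbiased estimators of a ratio of means built from couplings. They assume a moment of order greater than one and give conditions for asymptotic efficiency, and their corrections can have either sign. There is a real obstacle to controlling the sign: by Lemma~3.1 of \citet{JT}, no procedure gives a non-negative unbiased estimator of $1/\mu$ for unbounded non-negative observations. Thus one cannot simply multiply the numerator of \eqref{usual} by such an estimator.

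Our first main result (Theorem~\ref{unbiased}) is an explicit estimator $T_n$, based on $N_n\ge n$ observations, such that
\[
\E[T_n]=I_m\qquad\text{whenever }0<\mu<\infty.
\]
It needs no information about the population, and it is non-negative if $a_1\le\dots\le a_m$. The construction avoids $1/\mu$ by writing the index as an integral over top-coding levels.

Our second main result measures the cost (Theorems~\ref{upper} and~\ref{optimal}). If $\E[X^q]<\infty$ and $1\le p\le q$, then
\[
\E[N_n]=n+o(n^{2-q}),\qquad \E|T_n-\Ih|^p=O\big(n^{-\min\{p,q-1\}}\big).
\]
For $q>1$, the second rate is minimax among unbiased procedures with expected sample size $O(n)$. Under a finite variance, the bias is removed with no asymptotic increase in variance, and the expected number of extra observations tends to zero.

Our third main result (Theorem~\ref{sign}) is a necessary and sufficient condition on the weights for a non-negative unbiased estimator to exist. \citet{VS} observe that their gamma theorem does not need ordered weights. Over all populations, the arrangement of the weights decides whether the sign can be controlled.

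Section~\ref{s2} constructs the estimator and Section~\ref{s3} lists its elementary properties. Section~\ref{s4} proves unbiasedness. Sections~\ref{s5} and~\ref{s6} give the upper and lower bounds. Section~\ref{s7} classifies the weights, and Section~\ref{s8} concludes.

\section{A sequential estimator of the index}\label{s2}

Let $\F$ be the set of laws on $[0,\infty)$ with $0<\mu<\infty$; atoms are allowed. Let $X,X_1,X_2,\dots$ be i.i.d.\ with law $F\in\F$, and write
\[
\Fb(t)=\PP(X>t),\qquad \mu_t=\E[X\wedge t]=\int_0^t\Fb(x)\dd x.
\]
Throughout, the weights sum to zero and are not all zero. They need not be ordered.

A \emph{procedure} $(N,T)$ consists of a stopping time $N$ and a statistic $T$ determined at time $N$. Both may use auxiliary randomization. It is \emph{unbiased} on a class of laws if, under each law in the class, $N<\infty$ almost surely, $\E|T|<\infty$ and $\E[T]=I_m$.

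Define the upper averages of the weights and their increments by
\[
\bar a_l=\frac1{m-l}\sum_{k=l+1}^m a_k\quad(0\le l<m),\qquad
d_l=\bar a_l-\bar a_{l-1}\quad(1\le l<m),
\]
and put
\begin{equation}\label{rho}
\rho(s)=\sum_{l=0}^{m-1}\bar a_l\binom{m-1}{l}(1-s)^ls^{m-1-l}.
\end{equation}
The polynomial $\rho$ is non-constant, with $\rho(0)=a_m$ and $\rho(1)=0$.

Fix $n\ge m+1$ and let $r=n-m+1$, so that $r\ge2$ and $r\ge n/m$. The symbol $\Ave_J$ denotes the average over subsets $J\subset\{1,\dots,n\}$ of size $m-1$. The complement of $J$ is always denoted by $A$; it has $r$ elements.

\begin{proposition}\label{rep}
For every $F\in\F$,
\begin{equation}\label{pop}
I_m=\sum_{l=1}^{m-1}d_l\,\E\Big[1-\frac{\mu_{X_{l:m-1}}}{\mu}\Big]
=\frac1\mu\int_0^\infty\Fb(t)\,\rho(\Fb(t))\dd t .
\end{equation}
In particular, $\rho(s)$ is the index of the Bernoulli law with mean $s\in(0,1]$. Moreover, if $\overline X>0$,
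\begin{equation}\label{sam}
\Ih=\sum_{l=1}^{m-1}d_l\Ave_J\frac{\sum_{i\in A}(X_i-X_{l:J})_+}{r\overline X}.
\end{equation}
\end{proposition}

\begin{proof}
Given $x_1,\dots,x_m\ge0$, let $v_{il}$ be the $l$th smallest of the coordinates other than $x_i$. Then
\[
\sum_{k=1}^m a_k\ind{x_{k:m}>t}=\sum_{i=1}^m\sum_{l=1}^{m-1}d_l\ind{v_{il}\le t<x_i}.
\]
Indeed, if exactly $j<m$ coordinates are at most $t$, both sides equal $(m-j)\bar a_j$, and if $j=m$ both vanish. For i.i.d.\ coordinates the right side has mean $m\Fb(t)\rho(\Fb(t))$, which gives the integral in \eqref{pop}. Integrating the identity over $t>0$ gives
\[
\sum_ka_kx_{k:m}=\sum_i\sum_ld_l(x_i-v_{il})_+.
\]
Taking expectations proves the first equality in \eqref{pop}, and averaging over subsamples proves \eqref{sam}.
\end{proof}

It therefore suffices to estimate $1-\mu_v/\mu$. Since $\mathrm d\mu_t=\Fb(t)\dd t$,
\begin{equation}\label{key}
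1-\frac{\mu_v}{\mu}=\int_v^\infty\frac{\mu_v\,\Fb(t)}{\mu_t^2}\dd t,\qquad v>0.
\end{equation}
The integrand is non-negative and involves only means of bounded variables. Also, once $\Fb(t)$ is estimated by an indicator, levels above the sample maximum contribute nothing. One finite sample can thus serve all levels.

\paragraph{Sampling rule.}
Observe $X_1,\dots,X_n$, with sum $S$ and maximum $M$. If $M=0$, stop. Otherwise draw a Bernoulli variable $B$ with success probability
\[
\pi=\exp\{-S/(2M)\}.
\]
If $B=0$, stop. If $B=1$, continue until a new observation exceeds a fresh uniform fraction of $M$. Formally, with independent uniform variables $U_1,U_2,\dots$ on $(0,1)$,
\[
\tau_t=\min\{k\ge1:X_{n+k}>tU_k\},\qquad N_n=n+B\tau_M .
\]
Terms containing $B$ are read as zero when $M=0$. The second stage combines inverse sampling \citep{Haldane} with the acceptance step of \citet{Lahiri}, using the observed maximum in place of a known bound.

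\paragraph{Estimator.}
For distinct $i,j\in A$, let
\[
\Pi_{ij}(u,t)=\prod_{k\in A\setminus\{i,j\}}\Big(1-u\,\frac{X_k\wedge t}{t}\Big),
\qquad
Z_t=\frac1{r(r-1)}\sum_{k=1}^{\tau_t-1}(r-1+k).
\]
For $v>0$, summing over ordered pairs of distinct elements of $A$, define
\begin{align*}
P_A(v)&=\sum_{i\ne j}(X_j\wedge v)\int_v^\infty\frac{\ind{X_i>t}}{t^2}\int_0^1u\,\Pi_{ij}(u,t)\dd u\dd t,\\
R_A(v)&=\frac B\pi\sum_{i\ne j}(X_j\wedge v)\int_v^\infty\frac{\ind{X_i>t}}{t^2}\,\Pi_{ij}(1,t)\,Z_t\dd t.
\end{align*}
Set $P_A(0)=1$ and $R_A(0)=0$. The estimator is
\begin{equation}\label{T}
T_n=\sum_{l=1}^{m-1}d_l\Ave_J\big\{P_A(X_{l:J})+R_A(X_{l:J})\big\}.
\end{equation}

\section{Basic properties}\label{s3}

\begin{itemize}
\item \textbf{Termination.} The variable $\tau_t$ is geometric with success probability $\mu_t/t>0$ and is independent of the first stage. Hence $N_n<\infty$ almost surely.

\item \textbf{Observability.} Only levels $t<M$ contribute, and for these $\tau_t\le\tau_M$. Hence $T_n$ is determined at time $N_n$.

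\item \textbf{Closed form.} Between consecutive points among $X_1,\dots,X_n$ and the observed ratios $X_{n+k}/U_k$, the integrands are polynomials in $1/t$.

\item \textbf{Scale invariance.} Multiplying all observations by a positive constant changes neither $N_n$ nor $T_n$.

\item \textbf{One sample for all indices.} The sampling rule does not involve $m$ or the weights, and $T_n$ is linear in the weights.

\item \textbf{Non-negativity.} Both $P_A$ and $R_A$ are non-negative. Thus $T_n\ge0$ if $\bar a_0\le\dots\le\bar a_{m-1}$, and in particular if $a_1\le\dots\le a_m$. Table~\ref{tab} lists the named indices considered by \citet{VS}.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Index & $\bar a_l$, $1\le l<m$ & All $d_l\ge0$\\
\midrule
Gini ($m=2$) & $1$ & yes\\
$S$-Gini of integer order $m$ & $1$ & yes\\
$m$th Gini & $1/(m-l)$ & yes\\
Extended Gini $IG_m(j,k)$ & $\ind{j\le l<k}/(m-l)$ & if and only if $k=m$\\
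\bottomrule
\end{tabular}
\caption{Upper averages of the weights. Here $IG_m(j,k)=\E[X_{k:m}-X_{j:m}]/(m\mu)$ for $j<k$, and the $m$th Gini index is $IG_m(1,m)$.}
\label{tab}
\end{table}

\section{Unbiasedness in arbitrary populations}\label{s4}

\begin{theorem}\label{unbiased}
For all weights and all $n\ge m+1$, the procedure $(N_n,T_n)$ is unbiased on $\F$.
\end{theorem}

\begin{proof}
Fix $J$, condition on $X_J=(X_k)_{k\in J}$, and let $v=X_{l:J}$. Suppose first that $v>0$. All terms in $P_A(v)$ and $R_A(v)$ are non-negative, so Tonelli's theorem applies. Given all the $X_k$ and $U_k$, the factor $B/\pi$ has mean one on $\{M>0\}$, and the integrands vanish on $\{M=0\}$. We may therefore delete this factor.

Fix $t$ and put $y=\mu_t/t\in(0,1]$. By independence,
\[
r(r-1)\,\E\int_0^1u\,\Pi_{ij}(u,t)\dd u
=r(r-1)\int_0^1u(1-uy)^{r-2}\dd u
=\frac{1-(1-y)^{r-1}\{1+(r-1)y\}}{y^2}.
\]
Since $\PP(\tau_t>k)=(1-y)^k$,
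\[
r(r-1)\,\E[\Pi_{ij}(1,t)Z_t]
=(1-y)^{r-2}\sum_{k\ge1}(r-1+k)(1-y)^k
=\frac{(1-y)^{r-1}\{1+(r-1)y\}}{y^2}.
\]
These two expressions add up to $t^2/\mu_t^2$. There are $r(r-1)$ pairs $(i,j)$, and $X_i$, $X_j$, $\Pi_{ij}$, $Z_t$ and $X_J$ are independent. Hence, by \eqref{key},
\[
\E[P_A(v)+R_A(v)\mid X_J]=\int_v^\infty\frac{\mu_v\Fb(t)}{\mu_t^2}\dd t=1-\frac{\mu_v}\mu .
\]
The conditional mean equals $1-\mu_v/\mu$ for $v=0$ as well. It follows that $\E|T_n|\le\sum_l|d_l|$, and \eqref{pop} gives $\E[T_n]=I_m$.
\end{proof}

\begin{remark}
For the weights $(-1,\dots,-1,m-1)$, the statistic $1+T_n$ is unbiased for $\E[X_{m:m}]/\mu$. The bias components $\E[X_{m:m}/\overline X]-\E[X_{m:m}]/\mu$ of \citet{VS} thus have counterparts that vanish under every population.
\end{remark}

The second stage cannot be omitted or capped. The reason is the classical one that fixed-sample expectations are polynomials in the population.

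\begin{proposition}
No procedure with $N$ bounded by a constant is unbiased on $\F$.
\end{proposition}

\begin{proof}
Choose $b>0$ with $\rho(-1/b)\ne0$, and let $F=(1-s)\delta_1+s\delta_{1+b}$. If $N$ is bounded, $\E[T]$ is a polynomial in $s\in(0,1)$. By \eqref{pop}, $I_m=bs\rho(s)/(1+bs)$, which has a pole at $s=-1/b$.
\end{proof}

\section{Sampling cost and size of the correction}\label{s5}

We first compare the fixed-sample part of $T_n$ with $\Ih$, sample by sample. Write
\[
S_A=\sum_{k\in A}X_k,\qquad M_A=\max_{k\in A}X_k,\qquad S_A(t)=\sum_{k\in A}(X_k\wedge t),
\]
\[
\nu(t)=\#\{k\in A:X_k>t\},\qquad \lambda(t)=S_A(t)/t .
\]
Then $S_A'(t)=\nu(t)$ except at finitely many points, $\lambda$ is non-increasing, and $\nu\le\lambda$. For $t\ge v$,
\begin{equation}\label{pairs}
\sum_{i\ne j}(X_j\wedge v)\ind{X_i>t}=\nu(t)\{S_A(v)-v\}.
\end{equation}

\begin{lemma}\label{det}
Suppose $S_A>0$, and let $H_A=\sum_{k\in A}X_k^2/S_A^2$. For every $v\ge0$,
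\[
\Big|P_A(v)-\Big(1-\frac{S_A(v)}{S_A}\Big)\Big|\le32H_A .
\]
\end{lemma}

\begin{proof}
The difference is zero unless $0<v<M_A$, which we assume. The function $h(t)=\sum_{k\in A}(X_k\wedge t)^2/S_A(t)^2$ is continuous and piecewise smooth, with
\begin{equation}\label{hprime}
h'(t)=\frac{2\nu(t)}{S_A(t)}\Big\{\frac t{S_A(t)}-h(t)\Big\}\ge0.
\end{equation}
Hence $h(t)\le H_A$.

Put $y_k=(X_k\wedge t)/t$, so that $\sum_{k\in A} y_k=\lambda$ and $\sum_{k\in A} y_k^2\le H_A\lambda^2$. We have
\[
e^{u\lambda}\Pi_{ij}(u,t)=e^{u(y_i+y_j)}\prod_{k\in A\setminus\{i,j\}}e^{uy_k}(1-uy_k).
\]
Use $1-w^2\le e^w(1-w)\le1$ on $[0,1]$ and $1\le e^w\le1+4w$ on $[0,2]$. For $0\le u\le1$ this gives
\[
-H_A\lambda^2u^2\le e^{u\lambda}\Pi_{ij}(u,t)-1\le8u .
\]
Since $\lambda^{-2}=\int_0^\infty ue^{-u\lambda}\dd u$ and $u\le8u^2$ for $u\ge1$,
\begin{equation}\label{laplace}
\Big|\int_0^1u\,\Pi_{ij}(u,t)\dd u-\frac1{\lambda^2}\Big|
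\le\int_0^\infty(8u^2+H_A\lambda^2u^3)e^{-u\lambda}\dd u
=\frac1{\lambda^2}\Big(\frac{16}\lambda+6H_A\Big).
\end{equation}

Now observe that
\[
S_A(v)\int_v^\infty\frac{\nu(t)}{S_A(t)^2}\dd t=1-\frac{S_A(v)}{S_A}\le1,
\quad\text{and set}\quad
\mathcal E=S_A(v)\int_v^\infty\frac{t\,\nu(t)}{S_A(t)^3}\dd t .
\]
By \eqref{pairs} and \eqref{laplace}, the difference to be bounded is at most
\[
16\mathcal E+6H_A+v\int_v^\infty\frac{\nu(t)}{S_A(t)^2}\dd t\le17\mathcal E+6H_A,
\]
because $v/S_A(v)\le t/S_A(t)$ for $t\ge v$. Finally, \eqref{hprime} gives
\[
\mathcal E=S_A(v)\int_v^\infty\Big\{\frac{h'(t)}{2S_A(t)}+\frac{\nu(t)h(t)}{S_A(t)^2}\Big\}\dd t\le\frac32H_A .\qedhere
\]
\end{proof}

\begin{proposition}\label{fixed}
Let $T_n^0$ be \eqref{T} with the terms $R_A$ deleted. Let $H=\sum_{i\le n}X_i^2/S^2$, with $H=1$ if $S=0$. There is a constant $C$, depending only on the weights, such that $|\Ih|\le C$ and $|T_n^0-\Ih|\le CH$.
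\end{proposition}

\begin{proof}
By \eqref{sam}, $|\Ih|\le m\sum_l|d_l|$. Also $0\le P_A\le33$, by Lemma~\ref{det} if $S_A>0$ and trivially otherwise. We may therefore assume $H<1/(4m^2)$. Then $M\le S/(2m)$, so $S_A\ge S/2$ and $H_A\le4H$ for every $A$.

With $v=X_{l:J}$, the fraction in \eqref{sam} equals $\frac{nS_A}{rS}\{1-S_A(v)/S_A\}$, and
\[
\Ave_J\Big|\frac{nS_A}{rS}-1\Big|\le\frac nr-1+\Ave_J\Big(1-\frac{S_A}S\Big)=\frac{m-1}r+\frac{m-1}n\le\frac{m^2}n .
\]
Since $H\ge1/n$, Lemma~\ref{det} completes the proof.
\end{proof}

For $q>1$ and $K>1$, let $\F_{q,K}=\{F\in\F:\E[X^q]\le K\mu^q\}$.

\begin{theorem}\label{upper}
Let $1\le p\le q<\infty$, and let $F\in\F$ satisfy $\E[X^q]<\infty$. There is a constant $C$ such that, for all $n\ge m+1$,
\begin{gather}
\PP(N_n>n)\le Cn^{1-q},\qquad \E[N_n]-n\le Cn^{2-q},\label{cost}\\
\E|T_n-\Ih|^p\le Cn^{-\min\{p,q-1\}}.\label{dist}
\end{gather}
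If $q>1$, one constant serves for all $F\in\F_{q,K}$. For fixed $F$, the factor $C$ can be replaced by $o(1)$ in \eqref{cost}, and also in \eqref{dist} when $p=q$.
\end{theorem}

\begin{proof}
By scale invariance take $\mu=1$. Let $\kappa=\mu_1>0$ and $K\ge\E[X^q]$. Constants below depend only on the weights, $p$, $q$, $K$ and a lower bound for $\kappa$. This gives the stated uniformity: if $q>1$ and $t=(2K)^{1/(q-1)}$, then $1\le\mu_t+Kt^{1-q}\le t\kappa+1/2$.

Concavity of $t\mapsto\mu_t$, and Hoeffding's inequality applied to the variables $X_i\wedge1$, give
\begin{equation}\label{lowertail}
\frac t{\mu_t}\le\frac{1+t}\kappa,\qquad \PP(S<n\kappa/2)\le e^{-n\kappa^2/2}.
\end{equation}
Put
\[
\omega_n=n^{1-q}\,\E\big[X^q\min\{1,X/n\}\big]+e^{-n\kappa^2/2}.
\]
Then $\omega_n\le Cn^{1-q}$. For fixed $F$, dominated convergence gives $\omega_n=o(n^{1-q})$.

\smallskip\noindent\emph{Step 1: the sampling cost.}
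We claim that, for every sample size $n\ge1$,
\begin{equation}\label{maxsum}
\E\big[(1+M/n)^qe^{-S/(4M)}\ind{M>0}\big]\le C\omega_n .
\end{equation}
On $\{M>n\}$ the variable is at most $2^q\sum_i(X_i/n)^q\ind{X_i>n}$. On $\{M\le n,\ S<n\kappa/2\}$ it is at most $2^q$. On the remaining event it is at most
\[
C(M/n)^{q+1}\le C\sum_i(X_i/n)^{q+1}\ind{X_i\le n}.
\]
Taking expectations proves \eqref{maxsum}. Now
\[
\PP(N_n>n)=\E[\pi\ind{M>0}],\qquad
\E[N_n]-n=\E\Big[\frac{\pi M}{\mu_M}\ind{M>0}\Big]\le\frac1\kappa\E\big[(1+M)\pi\ind{M>0}\big].
\]
These are at most $C\omega_n$ and $Cn\omega_n$, respectively.

\smallskip\noindent\emph{Step 2: the terms $R_A$.}
Let $\|\cdot\|_*$ be the $L^p$ norm conditional on $X_1,\dots,X_n$. We have $Z_t\le\tau_t/r+\tau_t^2/r^2$. A geometric variable with success probability $y$ has $L^{2p}$ norm at most $C/y$. Hence \eqref{lowertail} gives
\[
\|Z_t\|_*\le Cz(t),\qquad z(t)=\frac{1+t}n+\frac{(1+t)^2}{n^2}.
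\]
Let $0<v\le t<M_A$. Then
\[
\frac SM\le\sum_{k\le n}\frac{X_k\wedge t}t\le\lambda(t)+m-1,
\qquad \Pi_{ij}(1,t)\le e^{2-\lambda(t)},
\]
so $\Pi_{ij}(1,t)/\pi\le Ce^{-\lambda(t)/2}$. Also $\lambda(t)\ge S_A/M_A\ge1$ and $S_A(v)\le\min\{nv,t\lambda(t)\}$. Therefore
\[
\nu(t)S_A(v)e^{-\lambda(t)/2}\le\min\{nv,t\}\,\lambda(t)^2e^{-\lambda(t)/2}
\le C\min\{nv,t\}\,e^{-S_A/(4M_A)} .
\]
Using $B\le1$, \eqref{pairs} and Minkowski's integral inequality, we obtain
\[
\|R_A(v)\|_*\le Ce^{-S_A/(4M_A)}\int_v^{M_A}\frac{\min\{nv,t\}\,z(t)}{t^2}\dd t .
\]
The integrand is at most $Cv/t^2$ for $t\le1$, and at most $C(1+v)/n$ for $t\ge1$. Thus
\[
\|R_A(v)\|_*\le C(1+v)(1+M_A/r)\,e^{-S_A/(4M_A)}\ind{M_A>0}.
\]
This also holds when $v=0$ or $v\ge M_A$, since then $R_A(v)=0$. The variable $X_{l:J}$ is independent of $(X_k)_{k\in A}$, and its $p$th moment is at most $mK$. Applying \eqref{maxsum} to the $r$ observations in $A$ yields
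\begin{equation}\label{rem}
\E\big[R_A(X_{l:J})^p\big]\le C\omega_r .
\end{equation}

\smallskip\noindent\emph{Step 3: the fixed-sample part.}
Let $\xi_i=\min\{1,X_i/n\}^2$ and $\theta=\min\{p,q-1\}$. On $\{S\ge n\kappa/2\}$ we have $H\le C\sum_i\xi_i$, and always $H\le1$. The inequality of \citet{Rosenthal} for independent non-negative variables states that $\E(\sum_i\xi_i)^p\le C_p\{\sum_i\E\xi_i^p+(\sum_i\E\xi_i)^p\}$. Hence
\[
\E[H^p]\le C\big\{n\E[\xi_1^p]+(n\E[\xi_1])^p\big\}+e^{-n\kappa^2/2}.
\]
Since $\theta+1\le\min\{2p,q\}$,
\[
n\E[\xi_1^p]\le Kn^{-\theta},\qquad (n\E[\xi_1])^p\le K^pn^{-p\min\{1,q-1\}}\le K^pn^{-\theta}.
\]
Together with Proposition~\ref{fixed} and \eqref{rem}, this proves \eqref{dist}.

Finally, let $p=q$. Then $n\E[\xi_1^q]\le\omega_n$. The term $(n\E[\xi_1])^q$ equals this one if $q=1$. If $q>1$, it is $o(n^{1-q})$ because $q\min\{1,q-1\}>q-1$. Thus $\E|T_n-\Ih|^q=o(n^{1-q})$ for fixed $F$.
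\end{proof}

\begin{corollary}
Suppose $\E[X^2]<\infty$. Let $g(x)=\E[\sum_ka_kX_{k:m}\mid X_1=x]$ and $\sigma^2=\mu^{-2}\operatorname{Var}\{g(X)-I_mX\}$. Then $\E[N_n]-n\to0$, the law of $\sqrt n\,(T_n-I_m)$ converges to $\mathcal N(0,\sigma^2)$, and
\[
\lim_{n\to\infty}n\operatorname{Var}(T_n)=\lim_{n\to\infty}n\,\E\big[(\Ih-I_m)^2\big]=\sigma^2 .
\]
\end{corollary}

\begin{proof}
The variable $W_n=\overline X(\Ih-I_m)$ is a centered U-statistic with a square-integrable kernel. By \citet{Hoeffding}, $\sqrt nW_n$ converges in law to $\mathcal N(0,\mu^2\sigma^2)$, and its second moment converges to $\mu^2\sigma^2$. So $nW_n^2$ is uniformly integrable. By \eqref{lowertail}, $\overline X$ is bounded away from zero outside an event of exponentially small probability, and $\Ih$ is bounded on that event. Since $\overline X\to\mu$, the normal limit and the convergence of second moments hold for $\Ih$. Theorem~\ref{upper} with $p=q=2$ transfers them to $T_n$ and gives the claim on $N_n$.
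\end{proof}

\begin{remark}
If $X$ has an exponential moment, as gamma variables do, splitting the expectation in Step~1 at $M=\sqrt n$ gives $\E[N_n]-n\le Ce^{-c\sqrt n}$ for some $c>0$. The second stage can also be rare in small samples. The GDP data of \citet{VS} have $n=34$, mean $23.909$ and maximum $74.578$. A sample with these values would be extended with probability $e^{-5.45}\approx0.004$.
\end{remark}

\section{Optimality of the correction}\label{s6}

The lower bounds rest on contamination by rare large values, an argument used for functions of a mean by \citet{JT}. For $F\in\F$, $x\ge0$ and $0<\varepsilon\le1/2$, let $F_{\varepsilon,x}=(1-\varepsilon)F+\varepsilon\delta_x$.

\begin{lemma}\label{contam}
(a) With an error constant depending only on the weights,
\[
I_m(F_{\varepsilon,x})=I_m(F)+\frac{\varepsilon x}{\mu+\varepsilon x}\{a_m-I_m(F)\}+O(\varepsilon).
\]
(b) The runs of a procedure under $F$ and $F_{\varepsilon,x}$ can be coupled so that they coincide on an event whose conditional probability, given the run under $F$, is $(1-\varepsilon)^N$. Its complement has probability at most $\varepsilon\E_F[N]$.
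\end{lemma}

\begin{proof}
Replace each observation by $x$, independently with probability $\varepsilon$, and keep the same auxiliary randomization. The runs coincide if none of the first $N$ observations is replaced. This proves (b).

For (a), distinguish whether zero, one or several of $m$ observations are replaced. If only the first is replaced, the weighted sum of order statistics is $a_mx+O(X_2+\dots+X_m)$, because order statistics are Lipschitz functions. So the product of the mean and the index of $F_{\varepsilon,x}$ is
\[
\mu I_m(F)+\varepsilon xa_m+O\big(\varepsilon(\mu+\varepsilon x)\big).
\]
Divide by the mean, which is $(1-\varepsilon)\mu+\varepsilon x$.
\end{proof}

\begin{theorem}\label{optimal}
Fix $p\ge1$ and $q,K,L>1$. Let
\[
\mathcal R_n=\inf_{(N,T)}\ \sup_{F\in\F_{q,K}}\E_F|T-\Ih|^p,
\]
where the infimum is over procedures that are unbiased on $\F_{q,K}$ and satisfy $N\ge n$ and $\E_F[N]\le Ln$ on that class. If $p\le q$, then
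\[
\mathcal R_n\asymp n^{-\min\{p,q-1\}}\qquad(n\to\infty),
\]
and $(N_n,T_n)$ attains this order. If $p>q$, then $\mathcal R_n=\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{upper}, $(N_n,T_n)$ meets the constraints for large $n$ and gives the upper bound. For the lower bounds, take any procedure that meets them. Put $D=T-\Ih$ and $\mathcal R=\sup_{F\in\F_{q,K}}\E_F|D|^p$.

Since $\rho$ is a non-constant polynomial, we can choose $s\in(0,1)$ with $s^{1-q}<K$, $\rho'(s)\ne0$ and $\rho(s)\ne a_m$. Let $F\in\F_{q,K}$ be the Bernoulli law with mean $s$.

Write $\rho(s)=\sum_j\rho_js^j$, and let $(k)_j$ denote the falling factorial. On Bernoulli samples, $\overline X\Ih$ is a function of $S$ with mean $s\rho(s)$ for every $s$. By completeness of the binomial family it equals $\sum_j\rho_j(S)_{j+1}/(n)_{j+1}$. Hence
\[
\Ih=\sum_j\rho_j\frac{(S-1)_j}{(n-1)_j}\qquad\text{on }\{S\ge1\}.
\]
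For $j\ge1$ we have $(S-1)_j=(S)_j-j(S-1)_{j-1}$, so the $j$th fraction has mean $s^jn/(n-j)-js^{j-1}/n+o(1/n)$. As $\PP(S=0)$ is exponentially small,
\[
\E_F[D]=(1-s)\rho'(s)/n+o(1/n).
\]
Jensen's inequality gives $\mathcal R\ge cn^{-p}$ for large $n$.

Next let $x\ge1$ and $\varepsilon=\eta x^{-q}$. The law $F'=F_{\varepsilon,x}$ has $q$th moment at most $s+\eta$ and mean at least $(1-\eta)s$. For a small fixed $\eta>0$ it therefore lies in $\F_{q,K}$ for all $x\ge1$. Since $\varepsilon x\le\eta$, Lemma~\ref{contam}(a) gives
\[
|I_m(F')-I_m(F)|\ge2c_1\varepsilon x-C\varepsilon
\]
for some $c_1>0$. As $\Ih$ is bounded and uses $n$ observations, its mean changes by at most $Cn\varepsilon$. So there is a constant $x_0\ge1$ such that, for all $x\ge x_0n$,
\[
c_1\varepsilon x\le|\E_{F'}[D]-\E_F[D]|\le2\mathcal R^{1/p}(Ln\varepsilon)^{1-1/p}.
\]
The last step uses Lemma~\ref{contam}(b) and H\"older's inequality. Hence $\mathcal R\ge c\,x^{p-q}n^{1-p}$. Taking $x=x_0n$ gives $\mathcal R\ge cn^{1-q}$. If $p>q$, letting $x\to\infty$ gives $\mathcal R=\infty$. None of the constants depends on the procedure.
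\end{proof}

\section{Weights admitting a non-negative estimator}\label{s7}

The condition $d_l\ge0$ of Section~\ref{s3} is only sufficient. To find the exact condition we use the following tool. It combines Baire's approximation of semicontinuous functions with the iterated Bernstein approximation of \citet{KO}.

\begin{lemma}\label{lsc}
Let $\mathcal G\subset\F$ and $c>0$. Suppose $\Phi:\mathcal G\to[c,\infty)$ is lower semicontinuous for weak convergence. Then there is a procedure with $0\le T<\infty$ and $\E_F[T]=\Phi(F)$ on $\mathcal G$, whose sample size is independent of the data and has finite mean.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact space of probability measures on $[0,\infty]$, with a metric $\operatorname{dist}$ for weak convergence. Put $\Phi_0=0$ and
\[
\Phi_j(F)=\inf_{F'\in\mathcal G}\{\Phi(F')+j\operatorname{dist}(F,F')\}-c2^{-j},\qquad j\ge1.
\]
These functions are continuous on $\mathcal K$ and strictly increasing in $j$. By lower semicontinuity they converge to $\Phi$ on $\mathcal G$. Thus, on $\mathcal G$, $\Phi$ is the sum of a series of functions that are continuous and strictly positive on $\mathcal K$.

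Let $f$ be one such function. Let $f_k(F)$ be the mean of $f$ at the empirical measure of $k$ draws from $F$. Then $f_k$ is continuous. Also $f_k\to f$ uniformly: $\mathcal K$ is compact, and if $F_k\to F$, Chebyshev's inequality shows that the empirical measure of $k$ draws from $F_k$ tends to $F$ in probability. For some $k$, therefore,
\[
f/4\le f-f_k/2\le3f/4 .
\]
Repeat this step with $f-f_k/2$ in place of $f$, and continue. The remainders tend to zero. Collecting all terms, we obtain
\[
\Phi(F)=\sum_{i\ge1}\E_F[g_i(X_1,\dots,X_{k_i})],\qquad F\in\mathcal G,
\]
with each $g_i$ bounded and non-negative. Draw $i$ with probability $w_i$ proportional to $2^{-i}/k_i$, take $k_i$ observations, and report $g_i/w_i$.
\end{proof}

\begin{theorem}\label{sign}
Consider procedures that are unbiased for $I_m$ on $\F$, and let $\rho$ be given by \eqref{rho}.
\begin{enumerate}
\item[(a)] One with $T$ bounded below by a constant exists if and only if $\rho(s)\le a_m$ for all $s\in(0,1)$.
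\item[(b)] One with $T\ge0$ exists if and only if $0<\rho(s)\le a_m$ for all $s\in(0,1)$.
\item[(c)] None has $|T|$ bounded by a constant.
\end{enumerate}
In (a) and (b), the procedure can be chosen with finite expected sample size.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose $T\ge-b$. By Lemma~\ref{contam}(b),
\[
I_m(F_{\varepsilon,x})+b\ge\E_F\big[(T+b)(1-\varepsilon)^N\big].
\]
Let $x\to\infty$ and then $\varepsilon\to0$. Lemma~\ref{contam}(a) and monotone convergence give $a_m\ge I_m(F)$. For Bernoulli laws this reads $\rho\le a_m$. If $T$ is also bounded above, the same argument for $-T$ gives $\rho\ge a_m$. Since $\rho$ is not constant, (c) follows.

If $T\ge0$, then $\rho\ge0$. Suppose $\rho(s_0)=0$ for some $s_0\in(0,1)$. Then $T=0$ almost surely under the Bernoulli law with mean $s_0$. Each event $\{N=k,\,T>0\}$ depends only on $k$ observations and the randomization, so it is null under every Bernoulli law with mean in $(0,1)$. This forces $\rho\equiv0$, a contradiction.

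\smallskip\noindent\emph{Sufficiency in (a).} If $\rho\le a_m=\rho(0)$, then $\chi(s)=s\{a_m-\rho(s)\}$ satisfies $0\le\chi(s)\le Cs^2$ on $[0,1]$. By \eqref{pop}, for every $t>0$,
\[
a_m-I_m(F)=\frac1\mu\int_0^\infty\chi(\Fb(x))\dd x\le\frac1{\mu_t}\int_0^t\chi(\Fb(x))\dd x+C\Fb(t).
\]
Let $F_j\to F$ weakly in $\F$, and apply this bound to $F_j$ at a continuity point $t$ of $F$. Letting $j\to\infty$ and then $t\to\infty$ gives $\liminf_jI_m(F_j)\ge I_m(F)$. So $I_m$ is lower semicontinuous. Apply Lemma~\ref{lsc} to $I_m+b$, where $b=1+\max_{[0,1]}|\rho|$, and subtract $b$.

\smallskip\noindent\emph{Sufficiency in (b).} Now the polynomial $\rho$ is positive on $[0,1)$. Hence $\rho(s)\ge c(1-s)^k$ on $[0,1]$ for some $c>0$ and some integer $k\ge1$. Put
\[
G=\frac1\mu\int_0^\infty F\Fb\dd t,\qquad
\gamma=\int_0^\infty F\Fb\,e^{-t}\dd t=\tfrac12\E\big|e^{-X_1}-e^{-X_2}\big|.
\]
Under the probability density $\Fb/\mu$, Jensen's inequality and \eqref{pop} give $I_m\ge cG^k$. Under the same density, the increasing function $F(t)$ and the decreasing function $e^{-t}$ have non-positive covariance. Hence $\gamma\le G\int_0^\infty\Fb e^{-t}\dd t\le G$.

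The functional $\gamma$ is weakly continuous, and it is positive on non-degenerate laws. On those laws, $I_m/\gamma^k$ is therefore lower semicontinuous and at least $c$. Take its estimator from Lemma~\ref{lsc} and multiply it by $k$ independent copies of $\frac12|e^{-X_1}-e^{-X_2}|$, computed from fresh observations. The product is non-negative and is unbiased on non-degenerate laws. On degenerate laws, both the product and $I_m$ vanish.
\end{proof}

\begin{corollary}
Let $1\le j<k\le m$. The index $IG_m(j,k)$ has a non-negative estimator that is unbiased on $\F$ if and only if $k=m$. If $k<m$, every unbiased estimator is unbounded below, although the index is non-negative.
\end{corollary}

\begin{proof}
If $k=m$, then $T_n\ge0$ by Table~\ref{tab}. If $k<m$, then $a_m=0<\rho(s)$ on $(0,1)$, and Theorem~\ref{sign}(a) applies.
\end{proof}

\section{Concluding remarks}\label{s8}

Every linear order-statistic index can be estimated without bias under all non-negative populations with finite positive mean, provided that further independent observations can be drawn on request. For ordered weights, one explicit estimator is unbiased, non-negative and scale-invariant, and it departs from the usual estimator by the least possible order. Two concessions are unavoidable: neither the sample size nor the estimator can be bounded. In particular, a non-negative unbiased Gini estimator must exceed one with positive probability under some population.

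The results are theoretical; no simulation study was carried out and the constants were not optimized. We have not shown that the bound on $\E[N_n]-n$ is best possible. For weights that satisfy Theorem~\ref{sign}(b) but have some $d_l<0$, we proved that a non-negative unbiased estimator exists, but not that it can attain the rates of Theorem~\ref{upper}.

\end{document}
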